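# The Cost of Exhaustive Split Search in Generalized Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trees with a generalized linear model in each node usually choose their splits from residuals or scores, because comparing the deviances of all splits seems to require new fits at every cut. It is shown that a small tolerance removes this requirement. For logistic regression with $n$ cases and $d$ regressors of logarithmic bit length, a randomized algorithm searches all cuts on an ordered variable in an expected $nd^3/\epsilon^2$ arithmetic operations, up to logarithmic factors. With high probability, no competing split model improves on the loglikelihood of the output by more than $\epsilon^2$ plus $\epsilon$ times the Euclidean distance between their vectors of linear predictors. The data are otherwise arbitrary. The result extends to nonnegative convex losses of bounded curvature, and to Poisson regression with bounded counts when the fitted means are truncated. Under the Hitting Set Conjecture, and with $d$ of order $\log n$, exact search needs essentially quadratic time, and a nearly linear algorithm can neither lower the exponent of $1/\epsilon$ nor dispense with the truncation.

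*Key words and phrases:* Change point, deviance, fine-grained complexity, generalized linear model, recursive partitioning, variance reduction, variational principle.

## 1 Introduction: motivation and main ideas

Let a response $Y$ depend on a vector $x$ of covariates through a real parameter $g(x)$, such as the logit of a probability or the logarithm of a Poisson mean. A generalized regression tree (Chaudhuri, Lo, Loh and Yang 1995) estimates $g$ by dividing the cases recursively and fitting a linear predictor by maximum likelihood in each node. The split that the likelihood recommends is the one whose subnodes have the least total deviance. Chaudhuri et al. (1995, Remark 1) set this rule aside on grounds of cost. A node with $n$ cases has up to $n-1$ cuts on each variable and each cut calls for two iterative fits, so the work grows as $n^2$. They fit one model per node instead, and split according to the signs of its residuals.

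Later methods also economize on fits, either through tests on residuals or scores (Loh 2002, Chan and Loh 2004, Zeileis, Hothorn and Hornik 2008) or through linearization (Athey, Tibshirani and Wager 2019). For least squares the difficulty does not arise, since cross-product matrices can be updated one case at a time (Künzel, Saarinen, Liu and Sekhon 2022, Wang, McTavish, Babbar, Seltzer and Rudin 2026). This article asks what exhaustive search really costs when such updates are unavailable.

We identify a model with its vector $\theta\in R^n$ of linear predictors. Let $\mathcal M$ be the set of models obtained from an admissible cut on one of $K$ ordered variables, with any coefficients for the $d$ regressors in each subnode. Let $L(\theta)$ be half the deviance and $|\cdot|$ the Euclidean norm. Given $\epsilon\in(0,1]$ and a starting model $\theta^0\in\mathcal M$, such as the fit to the unsplit node, we seek $\hat\theta\in\mathcal M$ with

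$$L(\hat\theta)\le L(\theta)+\epsilon\min\{|\theta-\hat\theta|,\ |\theta-\theta^0|\}+\epsilon^2\qquad\text{for every }\theta\in\mathcal M.\tag{1}$$

For logistic regression with $L(\theta^0)\le n$, we attain (1) with high probability in an expected $\tilde O(Kd^3n/\epsilon^2)$ arithmetic operations. Here $\tilde O$ hides powers of logarithms and of the bit length of the covariates. The result has three features.

1. The tolerance is on the scale of sampling error. For fixed models and independent responses, $L(\theta)-L(\theta')$ has variance $\sum_i\mathrm{var}(Y_i)(\theta_i-\theta_i')^2$. If the response variances are at least $w$, then $\epsilon|\theta-\theta'|$ is at most $\epsilon w^{-1/2}$ standard deviations of this difference. The tolerance shrinks as a competitor approaches the output.

2. Nothing is assumed about how the data arose. The design may be singular or contain extreme leverage points, subnodes may be completely separated, and the deviance may have many local minima along the cut.

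3. Some tolerance is needed. Under a standard conjecture of complexity theory, and with $d$ of order $\log n$, exact search takes time $n^{2-o(1)}$. In this worst-case sense the objection of Chaudhuri et al. is correct.

The method rests on two ideas. The first is that the minimized loss of a subnode can only increase as cases are added to it. Its increase over a range of cuts bounds the variance incurred by subsampling the cases that precede the range. These increases telescope, so a recursion that repeatedly halves the range needs about the same total sample size at every level. The second idea is to repeat the search under accumulating quadratic penalties of growing strength. This turns a uniform numerical error into one that shrinks near the output, although $\mathcal M$ is not convex.

Several ingredients are borrowed. Subsampling the remainders about a tangent is the variance reduction of Johnson and Zhang (2013), used in nested form by Zhou, Xu and Gu (2020). Recursive halving of an offline sequence of problems appears in Eppstein (1994), sampling by leverage in Drineas, Mahoney and Muthukrishnan (2006), and determinant doubling in Abbasi-Yadkori, Pál and Szepesvári (2011). Inequality (1) has the form of Ekeland's (1974) variational principle. Our penalties follow the construction of Borwein and Preiss (1987), which has a counterpart in convex optimization (Allen-Zhu 2018). Conditional quadratic lower bounds for other learning problems are due to Backurs, Indyk and Schmidt (2017).

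The closest algorithmic work is that of Mavrothalassitis, Skoulakis, Dadi and Cevher (2024). They minimize all initial sums of a sequence of losses online, to constant additive error, with $\tilde O(n^{4/3})$ gradient evaluations. Their bound requires strong convexity on a bounded domain and depends on the condition number. In change-point analysis, Zhang and Dawn (2022) update the fits sequentially, with a guarantee that assumes strong convexity and random order within segments. Qian, Wang and Zou (2025) reuse $O(n)$ fits across all intervals, under stochastic regularity conditions. We know of no earlier subquadratic method with a guarantee like (1) for arbitrary logistic data, and of no earlier superlinear lower bound for the exact problem.

Sections 2 and 3 describe the algorithm for Poisson and logistic regression. Section 4 states the guarantees and lower bounds, which are proved in the Appendix.

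## 2 Poisson regression trees

For counts $y_i$ we have $L(\theta)=\sum_i\ell_i(\theta_i)$, where $\ell_i(t)=e^t-y_it-y_i+y_i\log y_i$. Let $M\ge1$ be an upper bound on the counts. Let $\tilde\ell_i$ equal $\ell_i$ up to $\log M$ and follow its tangent from there on. Then

$$\ell_i(t\wedge\log M)\le\tilde\ell_i(t)\le\ell_i(t).\tag{2}$$

We run the algorithm on the losses $\tilde\ell_i/M$ with tolerance $\epsilon/M$. It uses only that these losses are nonnegative and convex with 1-Lipschitz derivatives. In the rest of this section, $L$ therefore denotes any sum of such losses and $\epsilon$ the tolerance supplied.

Sorting the cases in both directions on each splitting variable gives $q=2K$ lists. Every candidate subnode is an initial segment of a list, and every candidate partition has $m=2$ cells. The algorithm has three components.

**(i) The scan.** The input consists of nonnegative convex functions $f_1,\ldots,f_N$ on $R^p$, $p\le d$, where $\nabla f_i$ is $h_i$-Lipschitz. It also includes positive numbers $H,V,\eta,r$ with $H\ge\max(1,\sum h_i)$ and $\eta\le r\le V/\eta$. Put

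$$\mathcal B=\{z:|z|\le r\},\qquad\psi(z)=\eta|z|^2/(2r),\qquad\zeta=\eta^2/H.$$

The scan estimates the nondecreasing sequence

$$v_k=\min_{z\in\mathcal B}\Big\{\psi(z)+\sum_{i\le k}f_i(z)\Big\}.\tag{3}$$

Call $z_0\in\mathcal B$ a *solution* for a convex function $\Phi$ if $\nabla\Phi(z_0)^T(z-z_0)\ge-\zeta$ for all $z\in\mathcal B$. This implies $\Phi(z_0)\le\min_{\mathcal B}\Phi+\zeta$. A *summary* $P$ is an affine function plus a finite sum $\sum_j\omega_jf_{i_j}$ with positive weights. Its *mass* is $H_P=\sum_j\omega_jh_{i_j}$.

1. By bisection on $k$, computing a solution for each problem (3) visited, find $N_0$ such that $v_{N_0}\le V+\zeta$ and $v_k>V$ for $k>N_0$. Report $\infty$ for $k>N_0$. If $N_0>0$, call Steps 2–5 with $(a,b,P)=(0,N_0,0)$.

2. Let $\Phi_k=\psi+P+\sum_{a<i\le k}f_i$. Compute solutions $z_a$ and $z_b$ for $\Phi_a$ and $\Phi_b$, and put $\Delta=\Phi_b(z_b)-\Phi_a(z_a)+\zeta$.

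3. If $b=a+1$ or $\Delta\le\eta r$, report $\Phi_b(z_b)$ for all $a<k\le b$ and return.

4. Put $s=\lceil H\Delta/\eta^2\rceil$. If $H_P=0$, let $P'=P$. Otherwise let $\Gamma_j$ be $f_{i_j}$ minus its tangent at $z_a$. Draw $s$ indices independently with probabilities $\pi_j=\omega_jh_{i_j}/H_P$, and put
$$P'(z)=P(z_a)+\nabla P(z_a)^T(z-z_a)+s^{-1}\sum_{j\text{ drawn}}\omega_j\Gamma_j(z)/\pi_j.$$

5. With $c=\lfloor(a+b)/2\rfloor$, call Steps 2–5 with $(a,c,P')$ and with $(c,b,P'+\sum_{a<i\le c}f_i)$.

The recursion is repeated independently, and the median of the reports for $k$ is the estimate $\hat v_k$.

**(ii) Local search.** The input is an objective $F(\theta)=\sum_i\varphi_i(\theta_i)$, whose terms are nonnegative and convex with 2-Lipschitz derivatives, a center $\bar\theta\in\mathcal M$ with $F(\bar\theta)\le V$, and numbers $0<\eta\le r\le V/\eta$. Steps 1–3 are applied to each list, with its cases renumbered in order.

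1. Give cost $\infty$ to the initial segments on which the least squares regression of $\bar\theta_i$ on $x_i$ has residual sum of squares above $r^2$. Let $\beta^0$ be a least squares coefficient vector for the longest remaining segment.

2. Put $\Sigma_k=\sum_{i\le k}x_ix_i^T$, and write $\det^+$ for the product of the nonzero eigenvalues. Divide the remaining values of $k$ into consecutive *phases*. A new phase starts when the rank rises, or when $\det^+\Sigma_k$ exceeds twice its value at the start of the current phase.

3. For a phase ending at $b$, let $p$ be the rank of $\Sigma_b$ and choose $W$ with $W^T\Sigma_bW=I_p$. Scan the functions $f_i(z)=\varphi_i(x_i^T\beta^0+x_i^TWz)$, $i\le b$, with $h_i=2|W^Tx_i|^2$. The parameters $(H,V,\eta,r)$ of the scan are $(2d,2V,\eta',3r)$, where $\eta'=\eta/\{126\,m\log_2(2n)\}$. For $k$ in the phase, give the $k$th segment the cost $\hat v_k$.

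4. Select a partition of least total cost. Fit each of its cells by computing a solution for the corresponding problem (3). Return this model or $\bar\theta$, whichever has the smaller value of $F$.

**(iii) The outer iteration.** Put $V=\max\{1,L(\theta^0)\}$. Let $J$ be the least positive integer with $2^J\epsilon^2\ge12JV$, and put $\eta=\epsilon/(12J)$ and $r_j=2^{J-j}\epsilon$.

1. Apply local search to $L$ with center $\theta^0$ and each of the radii $r_1,\ldots,r_J$. Let $\theta^1$ be the best result, and put $F_0=L$.

2. For $j=1,\ldots,J$, put $F_j(\theta)=F_{j-1}(\theta)+(2\eta/r_j)|\theta-\theta^j|^2$. Obtain $\theta^{j+1}$ by local search on $F_j$ with center $\theta^j$ and radius $r_j$.

3. Return $\hat\theta=\theta^{J+1}$.

**Remark 1.** The fitted Poisson means are $\min(e^{\hat\theta_i},M)$. By (2), they compete with all loglinear split models, including those whose means exceed $M$.

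## 3 Logistic regression trees

For binary responses, $\ell_i(t)=\log(1+e^t)-y_it$ is nonnegative and has second derivative at most $1/4$. The three components therefore apply directly, with no truncation. Since $L(0)=n\log2$, any start at least as good as the zero vector has $V\le n$. The nodes on one level of a tree are disjoint, so the cost bound for the root also covers each level of a tree grown from the top down.

**Remark 2.** Let $\theta^0$ be the fit to the unsplit node. Suppose that exact search has a minimizer $\theta^*$, with gain $\Lambda=L(\theta^0)-L(\theta^*)$, and let $w$ be the smallest fitted variance in these two models. The model $\theta^0$ lies in the linear space over which $\theta^*$ is a minimizer, so Taylor's theorem gives $\Lambda\ge w|\theta^*-\theta^0|^2/2$. By (1), the gain of $\hat\theta$ is at least $\Lambda-\epsilon(2\Lambda/w)^{1/2}-\epsilon^2$. This bound does not involve $n$, although the deviances being compared may be of order $n$.

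## 4 Accuracy and cost of the search

We now allow any family $\mathcal T$ of partitions of the cases. Let $\mathcal M$ consist of the vectors $\theta$ that, for some partition in $\mathcal T$, have the form $\theta_i=x_i^T\beta_t$ on each cell $t$. Let $L(\theta)=\sum_i\ell_i(\theta_i)$. An operation is an exact arithmetic step, a comparison, a square root, a uniform random draw, or an evaluation of some $\ell_i$ or $\ell_i'$.

**Condition 1** *Each $\ell_i:R\to[0,\infty)$ is convex and has a 1-Lipschitz derivative.*

**Condition 2** *The entries of each $x_i\in R^d$ are integers of absolute value at most $2^B$.*

**Condition 3** *Each partition in $\mathcal T$ has at most $m$ cells, and each cell is identified with an initial segment of one of $q$ given lists of distinct cases. Given costs in $R\cup\{\infty\}$ for the segments, a partition of least total cost can be found in $\tau$ operations.*

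Condition 2 covers data recorded to finite precision, because rescaling a regressor does not change $\mathcal M$. Condition 3 only describes the search that would remain if the deviance of every cell were known.

**Theorem 1** *Assume Conditions 1–3. Let $\theta^0\in\mathcal M$, $V=\max\{1,L(\theta^0)\}$, $0<\epsilon\le1$ and $0<\alpha<1/2$. The algorithm of Section 2 returns $\hat\theta\in\mathcal M$ with $L(\hat\theta)\le L(\theta^0)$, and (1) holds with probability at least $1-\alpha$. The expected number of operations is*

$$\tilde O\{\tau+qd^3(n+m^2V/\epsilon^2)\},$$

*where the hidden factor is a fixed polynomial in $B$ and $\log\{ndqmV/(\epsilon\alpha)\}$.*

The probability refers only to the random draws of the algorithm.

**Corollary 1** *Assume Condition 2. Each guarantee below holds with probability at least $1-\alpha$, at the stated expected cost.*

*(a) For logistic regression with $L(\theta^0)\le n$, inequality (1) over all single splits on $K$ ordered variables costs $\tilde O(Kd^3n/\epsilon^2)$.*

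*(b) For Poisson regression with counts at most $M$, where $M\ge1$, and with $L(\theta^0)\le Mn$, the same inequality with $L(\hat\theta\wedge\log M)$ on the left costs $\tilde O(Kd^3M^2n/\epsilon^2)$.*

*(c) In the setting of (a), inequality (1) over all trees of depth at most a fixed $h$ costs $\tilde O\{d^3(Kn)^h/\epsilon^2\}$. Over all divisions of one ordering into at most $m$ intervals, it costs $\tilde O(m^2d^3n^2/\epsilon^2)$.*

The powers of $n$ are those of plain enumeration or dynamic programming with a constant fitted in each cell. The requirement on $\theta^0$ in (b) is met by the constant fit whenever some count is positive.

The next result describes the statistical effect of the tolerance. It uses the term $|\theta-\hat\theta|$ in (1).

**Theorem 2** *Assume Conditions 2 and 3, with fixed covariates and fixed $\mathcal T$. Let the responses be independent and binary with arbitrary logits $g\in R^n$, and let $\mathrm{KL}(\theta)$ be the Kullback–Leibler divergence from their joint law to that under $\theta$. Put $\chi^2=md+\log(|\mathcal T|^2/\alpha)$. With probability at least $1-2\alpha$, the output for the logistic loss satisfies, for every $\theta\in\mathcal M$,*

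$$\mathrm{KL}(\hat\theta)^{1/2}\le\mathrm{KL}(\theta)^{1/2}+(2/w)^{1/2}(\chi+\epsilon)+\epsilon,\tag{4}$$

*where $w$ is the smallest Bernoulli variance under $g$, $\theta$ and $\hat\theta$. On the same event, if $g\in\mathcal M$ and $\theta^*$ minimizes $L$ over $\mathcal M$, then $L(\hat\theta)-L(\theta^*)\le8\epsilon\chi/w$, with $w$ computed from $g$, $\theta^*$ and $\hat\theta$.*

For exact search the same argument gives (4) with $\epsilon=0$, and both bounds weaken when a fitted probability is near 0 or 1. For a correctly specified single split with $d$, $K$ and $\alpha$ fixed and $w$ bounded away from zero, the choice $\epsilon=1/\log n$ attains the minimum deviance to within $o(1)$ at nearly linear cost.

We turn to lower bounds. In the Hitting Set problem we are given two lists of $N$ vectors in $\{0,1\}^D$. A vector of the first list is a *hitter* if it has a positive inner product with every vector of the second, and the task is to decide whether a hitter exists. The Hitting Set Conjecture (Abboud, Vassilevska Williams and Wang 2016) states that there is no $\nu>0$ such that, for every constant $c$, instances with $D\le c\log N$ can be decided in time $O(N^{2-\nu})$. We use its version for randomized algorithms. The reduction is combinatorial, so it applies in whichever machine model the conjecture is assumed.

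**Theorem 3** *Assume the Hitting Set Conjecture and fix $0<\nu<1$. Consider single splits between the distinct values of one ordered variable, which is among the regressors together with an intercept. Let the covariates be integers of absolute value at most $n$, and let Poisson counts be at most 3. No algorithm can find, with probability $2/3$, the cut of a model $\hat\theta\in\mathcal M$ meeting any one of the following requirements within the stated time multiplied by a polynomial in $d$ and $\log n$.*

*(a) For logistic or Poisson regression, $L(\hat\theta)\le\inf_{\mathcal M}L+1$, in time $n^{2-\nu}$.*

*(b) For logistic regression and any given $\epsilon\in(0,1]$, inequality (1) with $\theta^0=0$, in time $n\epsilon^{-(2-\nu)}$.*

*(c) For Poisson regression without truncation, inequality (1) with $\theta^0=0$ and $\epsilon=1$, in time $n^{3/2-\nu}$.*

**Remark 3.** Theorem 1 does not assert that the returned cut is the exact optimum, and it does not cover nonconvex losses such as that of the Cauchy model. Its logarithmic factors have not been optimized, and we make no claim about speed at moderate $n$. The instances in Theorem 3 have $d$ of order $\log n$, so the cost of exact search in fixed dimension is not settled here.

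## Appendix: proofs

We analyze the three components in turn, beginning with the computation of solutions. Evaluating one $f_i$ or its gradient costs $O(d)$ operations.

We use the following consequence of Theorem 1 of Xiao and Zhang (2014). Suppose that a $\lambda$-strongly convex function is the sum of a closed convex function with an available proximal map and $t$ convex terms whose gradients have Lipschitz constants adding to at most $H$. Their proximal variance-reduced gradient method halves the expected optimality gap with $O(t+H/\lambda)$ gradient evaluations of single terms and proximal steps.

**Lemma 1** *In the setting of the scan, let $\Phi$ be $\psi$ plus a summary with $t$ terms and mass at most $H$. A solution for $\Phi$ can be found in an expected $\tilde O\{d(t+Hr/\eta)\}$ operations.*

**Proof:** Take the closed convex function to be the sum of $\psi$, the affine part and the convex indicator of $\mathcal B$. Its proximal map costs $O(d)$, and $\lambda=\eta/r$. One proximal gradient step of length $1/H$ from the origin leaves a gap of at most $Hr^2/2$.

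The gradient of $\Phi$ is $2H$-Lipschitz. If $z_0$ is not a solution, moving the fraction $\zeta/(8Hr^2)$ of the way to a violating point lowers $\Phi$ by more than $\zeta^2/(16Hr^2)$. By Markov's inequality, $O\{\log(2Hr/\eta)\}$ halvings therefore give a solution with probability at least $1/2$. A point is a solution exactly when $\nabla\Phi(z_0)^Tz_0+r|\nabla\Phi(z_0)|\le\zeta$, so we may check and repeat. ∎

**Lemma 2** *With $O\{\log(N/\alpha)\}$ repetitions, the scan costs an expected $\tilde O\{d(N+HV/\eta^2)\}$ operations. It gives $\hat v_k<\infty$ whenever $v_k\le V$. With probability at least $1-\alpha$, every finite estimate satisfies $|\hat v_k-v_k|\le20\eta r\log_2(2N)$.*

**Proof:** Finiteness follows from Step 1. Each draw in Step 4 contributes mass $H_P/s$, so the summary in any call has mass $\sum_{i\le a}h_i$. Hence Lemma 1 applies to every $\Phi_k$.

In a given call write $u_k=\min_{\mathcal B}\Phi_k$. Since $f_i\ge0$, this is nondecreasing in $k$, and

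$$u_b-u_a\le\Delta\le u_b-u_a+2\zeta.\tag{5}$$

Suppose that the call reaches Step 4, and condition on everything before its draws. Put $e=P'-P$, $\Phi_k'=\Phi_k+e$ and $u_k'=\min_{\mathcal B}\Phi_k'$. Both $e$ and $\nabla e$ have mean zero at each point.

*Accuracy.* Fix $a<k\le b$ and let $z^*$ minimize $\Phi_k$ on $\mathcal B$. This point does not depend on the new draws. Because $\psi$ is convex, $\Phi_a\le\Phi_k$, and $z_a$ is a solution,

$$\sum_j\omega_j\Gamma_j(z^*)\le\Phi_a(z^*)-\Phi_a(z_a)-\nabla\Phi_a(z_a)^T(z^*-z_a)\le u_k-\Phi_a(z_a)+\zeta\le\Delta.$$

Each $\Gamma_j$ is nonnegative on $R^p$ and has an $h_{i_j}$-Lipschitz gradient, so $|\nabla\Gamma_j|^2\le2h_{i_j}\Gamma_j$. It vanishes at $z_a$ together with its gradient, so $\Gamma_j\le2h_{i_j}r^2$ on $\mathcal B$. Summing over the terms with $h_{i_j}>0$, we get

$$E|\nabla e(z^*)|^2\le\frac{H_P}{s}\sum_j\frac{\omega_j|\nabla\Gamma_j(z^*)|^2}{h_{i_j}}\le\frac{2H\Delta}{s}\le2\eta^2,$$

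$$E\,e(z^*)^2\le\frac{H_P}{s}\sum_j\frac{\omega_j\Gamma_j(z^*)^2}{h_{i_j}}\le2\eta^2r^2.$$

The function $\Phi_k'$ is $(\eta/r)$-strongly convex, and $\nabla\Phi_k(z^*)^T(z-z^*)\ge0$ on $\mathcal B$. Therefore

$$u_k+e(z^*)-\frac{r}{2\eta}|\nabla e(z^*)|^2\le u_k'\le u_k+e(z^*),\tag{6}$$

which gives $E|u_k'-u_k|\le3\eta r$.

At the first call $u_k=v_k$, and in the subcall responsible for $k$ the new value of $u_k$ is $u_k'$. There are at most $\lceil\log_2N\rceil$ such replacements. By (5), the final report adds an error of at most $\eta r+\zeta\le2\eta r$. One run thus has mean absolute error at most $5\eta r\log_2(2N)$. By Markov's inequality it meets the stated bound for a given $k$ with probability at least $3/4$. Taking medians and a union bound over $k$ proves the accuracy claim.

*Cost.* By (6), $Eu_b'\le u_b$. The convex function $\Phi_a'$ has the same value and gradient at $z_a$ as $\Phi_a$, so $u_a'\ge u_a-\zeta$. The increments $u_c'-u_a'$ and $u_b'-u_c'$ of the two subcalls therefore have expected sum at most $u_b-u_a+\zeta$.

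All increments are nonnegative, the first is at most $V+\zeta$, and fewer than $N$ calls reach Step 4. At any depth, the increments thus have expected sum at most $V+N\zeta$. By (5), the values of $s$ at that depth have expected sum at most $HV/\eta^2+4N$.

A subcall handles at most $s+b-a$ terms, where $s,a,b$ belong to its parent. Also $s\ge Hr/\eta$, because the parent did not stop at Step 3. By Lemma 1, its solutions cost $\tilde O\{d(s+b-a)\}$. Step 1 and the solutions of the first call cost $\tilde O\{d(N+Hr/\eta)\}$, and $r/\eta\le V/\eta^2$. Summing over depths and repetitions completes the proof. ∎

**Lemma 3** *Under Conditions 2 and 3, local search returns $\theta'\in\mathcal M$ with $F(\theta')\le F(\bar\theta)$, in an expected $\tilde O\{\tau+qd^3(n+m^2V/\eta^2)\}$ operations. With probability at least $1-\alpha$, we have $F(\theta')\le F(\theta)+\eta r$ for all $\theta\in\mathcal M$ with $|\theta-\bar\theta|\le r$.*

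**Proof:** We first count the phases of a list. A case that raises the rank multiplies $\det^+\Sigma_k$ by its squared distance from the span of its predecessors. The product of these factors is the Gram determinant of linearly independent integer vectors, and so is at least 1. Every other case multiplies $\det^+\Sigma_k$ by at least 1. The product of the latter factors is therefore at most the final value of $\det^+\Sigma_k$, which is at most $(nd4^B)^d$. Hence there are at most $1+d+d\log_2(nd4^B)$ phases.

Steps 1 and 2 cost $O(nd^3)$ per list. In Step 3 we have $\sum h_i=2p\le2d$, and a phase costs $O(nd^2+d^3)$ plus one scan. There are also at most $n$ phases. Lemma 2, together with Lemma 1 for the final fits, gives the stated cost. Run each scan with failure probability $\alpha/(qn)$, and assume that none fails. Every finite cost is then within $\sigma=60\eta'r\log_2(2n)$ of its $v_k$.

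Let $\theta\in\mathcal M$ satisfy $|\theta-\bar\theta|\le r$. We may suppose that $F(\theta)\le V$, as the claim is otherwise immediate. Consider a cell of $\theta$, say the $k$th segment of a list, with coefficient vector $\beta$. This segment survives Step 1. On it, the predictors of both $\beta$ and $\beta^0$ are within distance $r$ of $\bar\theta$, so

$$(\beta-\beta^0)^T\Sigma_k(\beta-\beta^0)\le4r^2.$$

Let $b$ end the phase of $k$. On the common range of the two matrices, the eigenvalues of $\Sigma_b$ relative to $\Sigma_k$ are at least 1 and have product at most 2. Thus $\Sigma_b\preceq2\Sigma_k$. On the first $b$ cases, $\beta$ therefore has the same predictors as $\beta^0+Wz$ for some $|z|\le3r$.

It follows that $v_k$ exceeds the loss of $\theta$ on this cell by at most $3\eta'r/2$. In particular $v_k\le2V$, and the cell has finite cost. The selected partition consequently has total cost at most $F(\theta)+m(\sigma+3\eta'r/2)$. The fit in each selected cell has loss at most its cost plus $\sigma+3\eta'r$. Hence

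$$F(\theta')\le F(\theta)+m(2\sigma+6\eta'r)\le F(\theta)+\eta r.\qquad∎$$

**Proof of Theorem 1:** The choice of $J$ gives $J=O\{\log(2V/\epsilon)\}$ and $\eta r_1\le V\le\eta r_0$. The penalties add at most $4\eta\sum_jr_j^{-1}\le8\eta/\epsilon\le1$ to the curvature of each loss. Moreover,

$$F_j(\theta^{j+1})\le F_j(\theta^j)=F_{j-1}(\theta^j)\le\cdots\le L(\theta^1)\le L(\theta^0).\tag{7}$$

Thus Lemma 3 applies to all $2J$ local searches, which gives the cost bound. Also $L(\hat\theta)\le F_J(\hat\theta)\le L(\theta^1)\le L(\theta^0)$. Give each search failure probability $\alpha/(2J)$, and assume that none fails.

We show by induction that

$$F_j(\theta^{j+1})\le\inf_{\mathcal M}F_j+\eta r_j,\qquad0\le j\le J.\tag{8}$$

For $j=0$ this follows from $L\ge0$ and $V\le\eta r_0$. Let $j\ge1$. If $\theta\in\mathcal M$ and $F_j(\theta)\le F_j(\theta^j)$, then

$$(2\eta/r_j)|\theta-\theta^j|^2\le F_{j-1}(\theta^j)-F_{j-1}(\theta)\le2\eta r_j,$$

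so $|\theta-\theta^j|\le r_j$. Every such model is therefore covered by the $j$th search, and (8) follows. The same inequality gives $|\theta^{j+1}-\theta^j|\le r_j$, and hence $|\hat\theta-\theta^j|\le2r_j$.

Fix $\theta\in\mathcal M$ and let $\rho$ be either distance in (1). If $\rho>r_1$, then $L(\hat\theta)\le V\le2\eta r_1\le\epsilon\rho$, which suffices. Otherwise take the largest $j\le J$ with $r_j\ge\rho$, so that $r_j\le\max(2\rho,\epsilon)$.

If $\rho=|\theta-\theta^0|$, Step 1 gives

$$L(\hat\theta)\le L(\theta^1)\le L(\theta)+\eta r_j\le L(\theta)+\epsilon\rho+\epsilon^2.$$

If $\rho=|\theta-\hat\theta|$, then (7) and (8) give

$$F_j(\hat\theta)\le F_J(\hat\theta)\le F_j(\theta^{j+1})\le F_j(\theta)+\eta r_j.$$

For $1\le l\le j$ we have $|\theta-\theta^l|^2-|\hat\theta-\theta^l|^2\le\rho(\rho+4r_l)\le5\rho r_l$. Removing the penalties yields

$$L(\hat\theta)-L(\theta)\le\eta r_j+10J\eta\rho\le12J\eta\rho+\eta\epsilon\le\epsilon\rho+\epsilon^2.\qquad∎$$

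**Proof of Corollary 1:** For (a), take $q=2K$, $m=2$, $\tau=O(Kn)$ and $V\le n$. For (b), apply Theorem 1 to $\tilde\ell_i/M$ with tolerance $\epsilon/M$, multiply by $M$, and use (2).

For the trees in (c), enumerate the $O\{(2Kn)^{h-1}\}$ paths of at most $h-1$ cuts, and sort the cases at the end of each path in $2K$ ways. Then $m\le2^h$, and backward induction gives $\tau=O\{(2Kn)^h\}$. For intervals, use one list for each starting point and the usual dynamic program, with $\tau=O(mn^2)$. ∎

**Proof of Theorem 2:** Put $\xi=Y-EY$. For a pair of partitions, the differences of their models form a linear space of dimension at most $2md$. Let $\Pi$ be the orthogonal projection onto it, and let $Z$ be an independent standard normal vector. By Hoeffding's lemma,

$$E\exp(|\Pi\xi|^2)=E\exp(\sqrt2\,Z^T\Pi\xi)\le E\exp(|\Pi Z|^2/4)\le2^{md}.$$

By Markov's inequality and a union bound, with probability at least $1-\alpha$ we have $|\xi^T(\theta'-\theta)|\le\chi|\theta'-\theta|$ for all $\theta,\theta'\in\mathcal M$. Assume this event and (1). The identity

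$$L(\hat\theta)-L(\theta)=\mathrm{KL}(\hat\theta)-\mathrm{KL}(\theta)-\xi^T(\hat\theta-\theta)$$

gives $\mathrm{KL}(\hat\theta)-\mathrm{KL}(\theta)\le(\chi+\epsilon)|\hat\theta-\theta|+\epsilon^2$.

The Bernoulli variance is unimodal in the logit, so $\mathrm{KL}(\theta)\ge w|\theta-g|^2/2$, and likewise for $\hat\theta$. Hence $|\hat\theta-\theta|\le(2/w)^{1/2}U$, where $U=\mathrm{KL}(\hat\theta)^{1/2}+\mathrm{KL}(\theta)^{1/2}$. Inequality (4) is immediate if $U\le\epsilon$, and otherwise follows on dividing by $U$.

If $g\in\mathcal M$, then (4) with $\theta=g$ gives $|\hat\theta-g|\le5\chi/w$, since $\epsilon\le1\le\chi$ and $w\le1/4$. The same argument with $\epsilon=0$ gives $|\theta^*-g|\le2\chi/w$. Now apply (1) with $\theta=\theta^*$. ∎

**Proof of Theorem 3:** Let $u_1,\ldots,u_I$ be vectors from the first list, and let $G\le N$ be a positive integer with $IG\le2N$. In the logistic case $G=1$. We construct data in which the $j$th cut has a small deviance exactly when $u_j$ is a hitter.

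Up to constants, which we drop, a case has loss $\kappa(t)-yt$, where $\kappa(t)=e^t$ or $\kappa(t)=\log(1+e^t)$. In both models

$$0\le\kappa(t)\le e^t,\qquad\kappa(t)\ge Gt-G\log G.\tag{9}$$

We use three small groups of cases. The members of a group share one predictor $t$.

| Group | Poisson responses | Logistic responses | Property of the total loss |
|---|---|---|---|
| Pin | 1 | 0, 1 | exceeds its value at 0 by at least $\lvert t\rvert-2$ |
| Falling | 3 | 1, 1, 1 | has derivative $-1$ at $\log2$ |
| Rising | 0 | 0, 0 | has derivative $1$ at 0 |

Define the integers

$$S=\lceil\log(N+D)\rceil,\quad C=(D+1)(S+6),\quad R=(D+1)S+C+5,$$

$$Q=2(D+1)(S+R),\quad A=2(Q+S).$$

*Construction.* The cases form blocks $1,\ldots,I+1$, and the splitting variable is the block number. The intercept and the block number together add a common amount $s$ to all predictors in a block. There are $D+2$ further regressors, with coefficients $\omega$, $\gamma$ and $\beta\in R^D$. We specify a case by its predictor as a linear form in these coefficients. Put $\phi_0=0$ and $\phi_j=\gamma-u_j^T\beta$.

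For a linear form $\phi$, a *unit* consists of one case with $y=1$ and predictor $s-A\omega-\phi$, together with $A$ falling groups with predictor $s+\omega$ and $A+1$ rising groups with predictor $s$. If the losses of the groups are bounded below by their tangents, the linear terms in $s$ and $\omega$ cancel. Hence, for a constant $c_0$,

$$\text{loss of the unit}\ \ge\ c_0+\phi+\kappa(s-A\omega-\phi),\tag{10}$$

with equality at $s=0$, $\omega=\log2$. The blocks are as follows.

- Block $j\le I$ contains $G$ units with $\phi=\phi_j-\phi_{j-1}$.
- Block 1 also contains $G(D+1)$ pins with predictor $s$, and $N+D$ *constraint cases* with $y=0$. Their predictors are $s+(\mathbf 1-a)^T\beta-\gamma$ for each $a$ in the second list, and $s-\beta_l$ for $l\le D$.
- Block $I+1$ contains $G$ pins for each of the predictors $s+\beta_l$ and $s-\beta_l$, $l\le D$.

Let $L_0$ be $IGc_0$ plus the total loss of all pins at predictor zero. Consider the cut after block $j$.

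*Suppose that $u_j$ is not a hitter.* Choose $a$ in the second list with $u_j^Ta=0$. Take the constraint case for $a$ and those for the coordinates at which both $u_j$ and $a$ vanish. If there are $k\le D+1$ of these cases, their predictors add to $ks-\phi_j$. By (9), the constraint cases have total loss at least $G(ks-\phi_j)-kG\log G$.

The pins of block 1 exceed their value at zero by at least $G(D+1)(|s|-2)$. By (10), the units on the left contribute at least $jGc_0+G\phi_j$. The left subnode thus falls below its share of $L_0$ by at most $G(D+1)(2+\log G)$.

On the right, the units contribute at least $(I-j)Gc_0+G(\phi_I-\phi_j)$, and $|\phi_I-\phi_j|\le\sum_l|\beta_l|$. The pins there exceed their value at zero by at least $G\sum_l|\beta_l|-4GD$. Since $\log G\le S$, every model with this cut has

$$L\ge L_0-GC.\tag{11}$$

*Suppose that $u_j$ is a hitter.* Take $s=0$ and $\omega=\log2$ on both sides, and $\beta=0$, $\gamma=0$ on the right. On the left take

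$$\beta=S\mathbf 1+Ru_j,\qquad\gamma=(D+1)S+R(\mathbf 1^Tu_j-1).$$

Every constraint predictor is at most $-S$, so the constraint cases have total loss at most 1. Every unit has $|\phi|\le Q$, so its last term in (10) is at most $2^{-A}e^Q\le e^{-S}$. These terms add to at most 2. Finally, $\phi_j\le(D+1)S-R=-C-5$. This model $\theta$ satisfies

$$L(\theta)\le L_0-GC-2G,\qquad|\theta|\le2A\sqrt n.\tag{12}$$

By (11) and (12), if some $u_j$ is a hitter, then any model with loss below $L(\theta)+2G$ has its cut at a hitter. The returned cut can be checked in time $O(ND)$. For $D\le c\log N$ we have $d=D+4$, $A=O(\log^3N)$ and $N\le n=O(NA)$. All covariates are integers of absolute value at most $n$.

For (a), take $G=1$ and $I=N$. The supposed algorithm would decide Hitting Set in time $\tilde O(N^{2-\nu})$.

For (b), use the same data with $\epsilon=1/(4A\sqrt n)$. Then $\epsilon|\theta|+\epsilon^2<1$, and the time would be $\tilde O(N^{2-\nu/2})$.

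For (c), take $G=\lceil N^{1/2}\log^5N\rceil$ and divide the first list into at most $G$ parts of size at most $\lceil N/G\rceil$. For large $N$ we have $G\le N$ and $2A\sqrt n+1<2G$. Running the supposed algorithm on each part would decide Hitting Set in time $\tilde O(GN^{3/2-\nu})=\tilde O(N^{2-\nu})$.

In each case the saving in the exponent does not depend on $c$, which contradicts the conjecture. ∎
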